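# Predicting Out-of-Distribution Accuracy from Randomly Perturbed Class Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg et al. (2022) showed that labeled source data and unlabeled target data do not determine a classifier's target accuracy, and that identifying accuracy is in general as hard as identifying the optimal predictor. We show that, with many classes, neither conclusion survives a smoothed analysis. An adversary chooses a source distribution, a target distribution whose $k$ classes each have mass $O(1/k)$, and a learner that does not see the target sample. The class frequencies of both domains are then multiplied by the same bounded i.i.d. factors, with mean one and standard deviation $\sigma\le1$. The estimator knows these factors and may rerun the learner. We prove that target accuracy can be estimated consistently from unlabeled data **if and only if $\sigma\sqrt k\to\infty$**. We assume nothing about calibration, overlap, stability of the learner, or the change in $p(x\mid y)$. A simple regression on agreement rates has error $O((\sigma^2k)^{-1/5}+k^{-1/7})$. For $\sigma\le k^{-1/5}$ and $N$ unlabeled points, the minimax error is $\Theta(\min\{1,(\sigma^2k)^{-1/3}+(\sigma^2N)^{-1/2}\})$. Adaptation remains impossible: with factors $1\pm\sigma$ and $\sigma\le1/2$, no method can guarantee accuracy above $6/k$, even when a perfect classifier exists.

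## 1 Introduction

A deployed classifier usually faces inputs that differ from its training data, and their labels arrive late or never. Many methods try to predict its accuracy from the inputs alone. Average Thresholded Confidence (ATC; Garg et al., 2022) is among the most successful. Its authors also proved that the accuracy of an arbitrary classifier is identifiable only when the whole target conditional $p_t(y\mid x)$ is, and they asked under what conditions accuracy can be estimated.

The standard answers are covariate shift and label shift. Neither describes corruptions, sketches or novel subpopulations, where the appearance of each class changes and inputs may leave the source support. What often persists in such problems is which classes are common and which are rare.

In this work, we show that irregularities in the class frequencies carry enough information to recover accuracy. We follow the method of smoothed analysis (Spielman & Teng, 2004). The source, the target and the learner are adversarial, except that no target class has mass above $O(1/k)$. Nature then perturbs the class frequencies of both domains by the same independent factors of relative size $\sigma$, and reveals the factors. The learner may react to them in any way, but it does not see the target sample.

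First, we show what remains impossible. The optimal predictor cannot be learned. Accuracy cannot be estimated from the deployed model alone, and no method is consistent when $\sigma=O(k^{-1/2})$.

Second, we give an estimator, Frequency–Agreement Regression (FAR), that is consistent whenever $\sigma\sqrt k\to\infty$. It reruns the learner with resampled frequencies and scores each rerun by how well its predictions track the true perturbation. It then transfers these scores to the deployed model through agreement rates. For example, suppose the two domains share a known label marginal drawn uniformly from the simplex. Then accuracy can be estimated to within $\tilde O(k^{-1/7})$, for any class-conditionals and any learner fixed beforehand.

Finally, for $\sigma\le k^{-1/5}$ we determine the minimax error up to constants, jointly in $k$, $\sigma$ and the sample size. The lower bound uses a fixed classifier, while the upper bound allows any learner. In this range, a learner's dependence on the perturbation therefore has no statistical cost.

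## 2 Prior Work

**Predicting accuracy without labels.** Confidence-based methods (Guillory et al., 2021; Garg et al., 2022) need the relation between confidence and correctness to transfer to the target, and they are biased when it does not (Flühmann et al., 2026). Agreement-based methods rely on calibration of an ensemble (Jiang et al., 2022) or on an observed linear trend (Baek et al., 2022). Guarantees are available under conditional independence (Jaffe et al., 2015; Steinhardt & Liang, 2016) and under label shift (Lipton et al., 2018). Rosenfeld & Garg (2023) bound the error from above under a condition on the true labeling function. We know of no earlier consistency result that leaves both the class-conditionals and the learner unrestricted.

**Using class frequencies.** The closest work is by Donmez et al. (2010), who identify accuracy from a known non-uniform label marginal under a parametric model of the classifier's mistakes. Lu et al. (2023) use the gap between predicted and true frequencies, which bounds the error from below. Correlating predictions with centered label proportions is the idea behind ecological regression (Goodman, 1953). Busa-Fekete et al. (2023) use it to evaluate a fixed model from i.i.d. bags with known proportions. Target–decoy search (Elias & Gygi, 2007) makes a related comparison between present and absent labels. We use the same correlation, but we have only one vector of proportions, and the classifier was trained on it.

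**Ideas we borrow.** Treating $p(y)$ as independent of $p(x\mid y)$ is the independence-of-mechanisms postulate (Schölkopf et al., 2012). Our analysis of FAR uses a standard leave-one-out argument for ridge regression (see Zhang, 2003). Our optimal estimator draws on conditioning on a selection event (Fithian et al., 2014) and on entropy bounds for adaptive bias (Russo & Zou, 2016).

## 3 Problem Setup

**Notation.** Labels lie in $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. Fix $b\ge1$. We write $u\lesssim v$ if $u\le Cb^Cv$ for an absolute constant $C$. For $q\in\mathbb R^k$ and $B\subseteq[k]$, let $q(B)=\sum_{c\in B}q_c$.

Let $Q$ be a distribution on $\mathcal X\times[k]$ with class masses $q_c$. For $w\in[0,\infty)^k$, define
$$Q^w(dx,c)=\frac{w_c\,Q(dx,c)}{Z(w)},\qquad Z(w)=\sum_cq_cw_c,$$
with $Q^w=Q$ if $Z(w)=0$.

**Smoothed shifts.** Fix $\sigma\in(0,1]$. Fix a known law $\rho$ on $[-b,b]$ with mean $0$ and variance $1$, such that $1+\sigma\xi\ge0$ for $\xi\sim\rho$.

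1. An adversary chooses an input space $\mathcal X$, a base source $P$, and a base target $Q$ with $\max_cq_c\le b/k$. It also chooses a *learner*, meaning any measurable map $w\mapsto f_w$ from weights to classifiers $f_w:\mathcal X\to[k]$.
2. Nature draws $\xi\sim\rho^{\otimes k}$ and sets $w_c=1+\sigma\xi_c$. The source is $P^w$, the target is $Q^w$, and $f_w$ is deployed.
3. The estimator receives $w$, the source, the learner, and $N$ i.i.d. unlabeled target points. When $N=\infty$, it receives the target input marginal.

The goal is to estimate the accuracy of the deployed classifier,
$$A=Q^w\big(f_w(X)=Y\big).$$
The minimax mean absolute error is $R(k,\sigma,N)=\inf_{\hat A}\sup\mathbb E|\hat A-A|$. The supremum is over the adversary's choices, and the expectation includes the draw of $w$.

No relation between $P$ and $Q$ is assumed, and their label marginals may differ. If $P$ is balanced, then $w$ is the source label marginal up to scale. Learners that use finite data or random seeds are covered by conditioning. For instance, fix a seed and a pool of examples from each source class, and let $f_w$ be the network trained on that pool with class proportions $w$.

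### 3.1 What Remains Impossible

All proofs are in the appendix. We first show that smoothing does not reveal the target conditional.

**Proposition 1.** *Let $\rho$ be uniform on $\{\pm1\}$, $\sigma\le1/2$ and $N=\infty$. For every method that outputs a classifier, there is an instance with Bayes accuracy $1$ on which the output has expected target accuracy at most $6/k$.*

Next, access to the learner is necessary.

**Proposition 2.** *In the setting of Proposition 1, suppose an estimator sees $w$, the source, the target input marginal and $f_w$, but not the learner's output at other weights. Then its worst-case mean absolute error is at least $1/2-3/k$.*

This covers ATC and other methods that use only the deployed model. The learners in the proof are deterministic, so retraining with a new seed does not help. Finally, the perturbation cannot be too small.

**Theorem 1.** *There are $c_b>0$ and $k_b$, depending only on $b$, such that for all $k\ge k_b$, $\sigma\in(0,1]$ and $1\le N\le\infty$,*
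$$R(k,\sigma,N)\ge c_b\min\big\{1,\ (\sigma^2k)^{-1/3}+(\sigma^2N)^{-1/2}\big\}.$$
*This holds even if $Q$ is balanced and $f_w$ does not depend on $w$.*

## 4 Predicting Accuracy with Frequency–Agreement Regression

Consider first a fixed classifier $f$, with confusion matrix $M_{dc}=Q(Y=d,f(X)=c)$ and column sums $m_c$. Up to normalization, it predicts class $c$ on the target with probability $m_c+\sigma\sum_d\xi_dM_{dc}$. Multiply by $\xi_c/\sigma$ and sum over $c$. The result has expectation $\operatorname{tr}M$, which is the accuracy under $Q$.

This calculation meets two obstacles. A few classes may attract most predictions, which makes the variance large. We handle this by counting each predicted class only once.

The more serious obstacle is that the deployed classifier depends on $\xi$. A model that merely guesses labels in proportion to their frequencies has the same prediction frequencies as a perfect model. We therefore apply the calculation only to reruns of the learner, and infer the deployed model's accuracy from theirs.

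Put
$$\varepsilon=(\sigma^2k)^{-1/5}+k^{-1/7},\qquad \delta=\min\{1,\varepsilon^2/\sigma^2\},$$
$$T=\lceil\varepsilon^{-2}\rceil,\qquad r=\lceil(b\varepsilon)^{-2}\rceil,\qquad n=\lceil\varepsilon k\rceil .$$
If $\varepsilon>1/(8b)$, FAR returns $1/2$. Otherwise it proceeds as follows.

1. **Rerun.** Form $B\subseteq[k]$ by including each class independently with probability $\delta$. For $t=1,\dots,T$, obtain $w^t$ from $w$ by independently redrawing the coordinates in $B$. Let $w^0=w$ and $f_t=f_{w^t}$.
2. **Score the reruns.** Take $n$ target points, and let $S_t$ be the set of classes that $f_t$ predicts on them. For $t\ge1$, set
$$z_t=\frac1{\sigma\delta n}\sum_{c\in B\cap S_t}w^t_c\,\xi_c .$$
3. **Regress.** Take $r$ further target points, called *pilots*. Let $K_{st}$ be the fraction of pilots on which $f_s$ and $f_t$ agree. With $K=(K_{st})_{s,t\ge1}$ and $\kappa=(K_{0t})_{t\ge1}$, return $\kappa^\top(I+K)^{-1}z$, clipped to $[0,1]$.

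**Theorem 2.** *For every instance of the model and every $\sigma\in(0,1]$, FAR satisfies*
$$\mathbb E|\hat A-A|\lesssim(\sigma^2k)^{-1/5}+k^{-1/7}.$$
*It uses at most $k$ unlabeled points and at most $\lceil k^{2/7}\rceil$ black-box calls to the learner.*

The reruns need not resemble the deployed model, and their accuracies may range over all of $[0,1]$. The proof uses two facts: accuracy is linear in a classifier's one-hot predictions, and the deployed model is exchangeable with its reruns.

Theorems 1 and 2 together give the threshold.

**Corollary 1.** *Fix $b$, and let $k\to\infty$ with $N_k\ge k$. Then $R(k,\sigma_k,N_k)\to0$ if and only if $\sigma_k\sqrt k\to\infty$.*

With Proposition 1, this separates evaluation from adaptation. It does not contradict Garg et al. (2022), whose adversary may choose the target conditional after seeing the class frequencies. Ours must commit to $Q$ first.

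The result also applies to generic label marginals.

**Corollary 2.** *Fix any source class-conditionals, any target class-conditionals, and any learner that maps label marginals to classifiers. Let both domains have a known label marginal $\omega$, drawn uniformly from the simplex. Then target accuracy can be estimated from $k$ unlabeled points and reruns of the learner, with mean absolute error at most $Ck^{-1/7}(\log k)^C$ for an absolute constant $C$.*

## 5 Investigating the Optimal Rate

The regression in FAR can amplify the noise in its scores. For small perturbations, a different estimator removes this loss.

**Theorem 3.** *If $\sigma\le k^{-1/5}$, then for all $1\le N\le\infty$,*
$$R(k,\sigma,N)\lesssim\min\big\{1,\ (\sigma^2k)^{-1/3}+(\sigma^2N)^{-1/2}\big\}.$$
*Thus Theorem 1 is tight in this range, up to a factor depending only on $b$.*

Put $\varepsilon=(\sigma^2k)^{-1/3}+(\sigma^2N)^{-1/2}$. We may assume $\varepsilon\le1/(8b)$, since otherwise the bound is trivial. Let $r=\lceil(b\varepsilon)^{-2}\rceil$ and $n=\lfloor(\sigma\varepsilon)^{-2}/2\rfloor$.

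1. **Condition.** Draw $r$ pilots. Let $\Omega$ be the set of $\xi'$ for which $f_{1+\sigma\xi'}$ agrees with $f_w$ on every pilot. Let $\lambda$ be $\rho^{\otimes k}$ conditioned on $\Omega$.
2. **Project.** Let $\Sigma=\mathbb E_\lambda[\xi'\xi'^\top]$, and let $\Pi$ be the projection onto its eigenspaces with eigenvalue above $4b^2$. Set $\zeta=(I-\Pi)\xi$.
3. **Correlate.** Classify each of $n$ further target points with $f_{1+\sigma\xi'}$, drawing a fresh $\xi'\sim\lambda$ for each point. Let $S$ be the set of predicted classes, and return
$$\hat A=\frac1{\sigma n}\sum_{c\in S}\zeta_c .$$

Step 1 replaces the deployed model by a mixture that has almost the same accuracy but carries little information about $\xi$. Step 2 discards the few directions in which that information inflates the second moment of $\xi$. This estimator uses full knowledge of the learner, and we do not claim that it is computationally efficient.

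## 6 Conclusion and Future Work

When many classes have known, independently perturbed frequencies that both domains share, accuracy can be estimated although the optimal predictor cannot be learned. The threshold is $\sigma\asymp k^{-1/2}$, and rerunning the learner is necessary.

The guarantees hold on average over the perturbation. They say nothing about exactly balanced benchmarks or about models adapted on the target sample. We have not optimized constants or run experiments.

Two questions remain open. For $\sigma>k^{-1/5}$ our bounds do not match: at constant $\sigma$ and $N\ge k$, they place the minimax error between orders $k^{-1/3}$ and $k^{-1/7}$. We also do not know whether polynomially many reruns can attain the rate of Theorem 3.

# Appendix

## A Proofs from Section 3

In each construction the base source is fixed, so it reveals nothing beyond $w$. We draw the instance at random, independently of $w$. A bound on average over instances then holds for some fixed instance.

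**Proof of Proposition 1.** Let $\mathcal X=[k]$ and let $\tau$ be a uniform permutation. Let $Q$ be uniform on $\{(\tau(c),c):c\in[k]\}$, and take a constant learner. The classifier $\tau^{-1}$ is perfect.

Write $G_\pm=\{c:\xi_c=\pm1\}$. Given $w$, the target marginal depends only on the sets $\tau(G_\pm)$. Given these sets, $\tau$ is a uniform bijection from each $G_\pm$ to its image. Any output therefore labels, in expectation, at most one point of each set correctly. Each point has target mass at most $(1+\sigma)/((1-\sigma)k)\le3/k$. ∎

**Proof of Proposition 2.** Use the same $Q$. Let $s_w$ be the permutation that cyclically shifts each of $G_+$ and $G_-$. Compare the learners $f_w=\tau^{-1}$ and $f_w=s_w\circ\tau^{-1}$.

In both cases, given $w$, the classifier $f_w$ is a uniform permutation, and the target mass of $x$ is $w_{f_w(x)}/\sum_cw_c$. The observations thus have the same law. The first learner has accuracy $1$. The second has accuracy at most $6/k$, because $s_w$ has at most two fixed points. The two mean absolute errors therefore sum to at least $1-6/k$. ∎

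**Proof of Theorem 1.** We use the usual reduction to testing. Suppose two priors on instances satisfy the following for all $w$ in a set of probability at least $1/2$:

- given $w$, the laws of the data are within total variation distance $1/2$;
- given $w$, every accuracy under one prior exceeds every accuracy under the other by at least $\gamma$.

Thresholding $\hat A$ in the middle of the gap gives a test whose two error probabilities sum to at least $1/2$. Hence $R\ge\gamma/16$. We apply this once for each term.

*The term in $k$.* Let $s=\min\{1,(\sigma^2k)^{-1/3}\}$ and $\ell=\lfloor(64\pi^2b^2)^{-1/3}sk\rfloor$. Since $s\ge k^{-1/3}$, we have $16b\le\ell\le k/2$ for large $k$. Let $\mathcal X=\{0,\dots,\ell\}$, with $f(0)=k$ and $f(x)=x$ otherwise.

Draw $U_1,\dots,U_\ell$ independently with density $\psi(u)=2\sin^2(\pi u)$ on $[0,1]$. Every class has base mass $1/k$. Each class $c>\ell$ emits $x\in[\ell]$ with probability $U_x/\ell$, and emits $0$ otherwise. Each class $c\le\ell$ emits $c$ under the first prior, and a uniform element of $[\ell]$ under the second.

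Let $W_1=\sum_{c\le\ell}w_c$ and $W_2=\sum_{c>\ell}w_c$. By Chebyshev's inequality, for large $k$, both $W_1\ge\ell/2$ and $W_2\ge k/4$ hold with probability at least $1/2$. Fix such a $w$. Since $w_c\le2b$, the accuracy gap is at least
$$\frac{W_1-W_1/\ell-w_k}{W_1+W_2}\ge\frac{\ell/2-4b}{2bk}\ge\frac{\ell}{8bk}.$$

Under both priors, the target marginal is the same function of a vector $V\in\mathbb R^\ell$. Under the first, $V_x=U_x+\ell w_x/W_2$. Under the second, $V_x=U_x+W_1/W_2$. These laws are translates of each other by $t_x=(\ell/W_2)(w_x-W_1/\ell)$.

For a single coordinate,
$$\int\big(\sqrt{\psi(u)}-\sqrt{\psi(u-t)}\big)^2du\le t^2\int\big((\sqrt\psi)'\big)^2=\pi^2t^2 .$$
This squared Hellinger distance is subadditive over products and bounds the squared total variation distance. Therefore
$$\mathrm{TV}^2\le\pi^2\sum_xt_x^2\le16\pi^2b^2\sigma^2\ell^3/k^2\le1/4 .$$
It follows that $R\ge\ell/(128bk)$, even for $N=\infty$.

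*The term in $N$.* Let $\mathcal X=[k]$, $f(x)=x$ and $q_c=1/k$. Let $X=Y$ with probability $v$, and let $X$ be uniform otherwise. The accuracy is $v+(1-v)/k$.

Compare $v=0$ with $v=\min\{1,(\sigma^2N)^{-1/2}\}/(4b)$. For large $k$, we have $Z(w)\ge1/2$ with probability at least $1/2$. On that event, the $\chi^2$ divergence of the second target marginal from the first, which is uniform, is
$$\frac{v^2}k\sum_x\Big(\frac{w_x}{Z(w)}-1\Big)^2\le4b^2\sigma^2v^2 .$$
The KL divergence between the $N$-samples is then at most $1/4$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, so $R\ge v(1-1/k)/16$. ∎

## B Proofs from Section 4

### B.1 Two lemmas

For $u\in[0,1]$, let $g(u)=(1-(1-u)^n)/n$. Then
$$0\le g(u)\le\min\{u,1/n\},\qquad g'(u)=(1-u)^{n-1},\qquad 0\le1-g'(u)\le\min\{1,nu\}.$$

**Lemma 1.** *Let $S$ be the set of values taken by $n$ independent draws from a distribution $\mu$ on $[k]$. For every $u\in\mathbb R^k$,*
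$$\mathbb E\sum_{c\in S}u_c=n\sum_cu_cg(\mu_c),\qquad \operatorname{Var}\sum_{c\in S}u_c\le2\sum_cu_c^2\min\{1,n\mu_c\}.$$

*Proof.* We have $\Pr(c\in S)=ng(\mu_c)$. The indicators of $c\in S$ have nonpositive pairwise covariances, since $(1-\mu_c-\mu_d)^n\le(1-\mu_c)^n(1-\mu_d)^n$. For $u\ge0$, this gives the variance bound without the factor $2$. In general, split $u$ into its positive and negative parts. ∎

The pilots are drawn from a distribution that depends on $w$. The next lemma removes this dependence. Their labels appear only in the analysis.

**Lemma 2.** *Consider two experiments with the same law of $w$. In the real one, $r$ labeled pilots are drawn i.i.d. from $Q^w$. In the ideal one, they are drawn i.i.d. from a fixed $\bar Q$. Suppose $\chi^2(Q^w\|\bar Q)\le32/r$ almost surely. If $\Phi$ has the same conditional law given $w$ and the pilots in both experiments, then*
$$\mathbb E_{\rm real}|\Phi|\le e^{16}\,(\mathbb E_{\rm ideal}\Phi^2)^{1/2}.$$

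*Proof.* The likelihood ratio has second moment at most $(1+32/r)^r\le e^{32}$ in the ideal experiment. Apply the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Theorem 2

The bound is trivial if $\varepsilon>1/(8b)$, so assume otherwise. The parameters satisfy
$$\sigma\delta\le\sigma\sqrt\delta\le\varepsilon,\qquad\delta k\ge\sigma^2\delta k\ge\varepsilon^{-5},\qquad\delta n\ge\sigma^2\delta n\ge\varepsilon^{-4},\qquad n\le2\varepsilon k. \tag{1}$$
Since $k^{-1/7}\le\varepsilon\le1/8$, we also have $r\le T\le\lceil k^{2/7}\rceil$ and $n+r\le k$.

**Step 1: conditioning on the unchanged weights.** Let $\bar w$ equal $1$ on $B$ and $w$ elsewhere. Write $\mathcal B=(B,\bar w)$ and $\bar Z=Z(\bar w)$. We use two facts about the reruns:

- Given $\mathcal B$, the vectors $w^0,\dots,w^T$ are i.i.d.
- Each single $w^t$ is independent of $B$, because its law given $B$ is the law of $w$.

Let $\mathcal E=\{\bar Z\ge1/2,\ q(B)\le2\delta\}$, an event determined by $\mathcal B$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\lesssim1/(\delta k)\le\varepsilon$. Since the output is clipped, it suffices to work on $\mathcal E$. Write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E}]$.

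Let $\bar Q=Q^{\bar w}$. Its class masses satisfy $\bar q_c\lesssim1/k$ and $\bar q(B)\le4\delta$. The density of $Q^w$ with respect to $\bar Q$ is $(1+\sigma\xi_Y\mathbf 1\{Y\in B\})/Z'$, where
$$Z'=1+\sigma\sum_{c\in B}\bar q_c\xi_c,\qquad|Z'-1|\le4b\varepsilon\le1/2 .$$
Hence
$$\chi^2(Q^w\|\bar Q)\le4b^2\sigma^2\bar q(B)\le16b^2\varepsilon^2\le32/r. \tag{2}$$
Put $\alpha_t=\bar Q(f_t(X)=Y)$. By (2), $|A-\alpha_0|\lesssim\varepsilon$.

**Step 2: variance of the scores.** Fix $t\ge1$ and condition on $(\mathcal B,w^t)$. The variables $(\xi_c)_{c\in B}$ are still i.i.d. with law $\rho$. Define
$$M_{dc}=\bar Q(Y=d,f_t(X)=c),\qquad p_c=Q(f_t(X)=c),\qquad\mu_c=Q^w(f_t(X)=c).$$
Regard $\mu$ as a function of $(\xi_c)_{c\in B}$, with each coordinate ranging over the convex hull of the support of $\rho$. Throughout this domain, $\mu_c\lesssim p_c$, and for $d\in B$,
$$\frac{\partial\mu_c}{\partial\xi_d}=\frac{\sigma(M_{dc}-\bar q_d\mu_c)}{Z'},\qquad\sum_c\Big|\frac{\partial\mu_c}{\partial\xi_d}\Big|\le4\sigma\bar q_d. \tag{3}$$

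By Lemma 1, if we also condition on $\xi$, the score $z_t$ has variance $\lesssim p(B)/(\sigma^2\delta^2n)$ and mean $\Psi/(\sigma\delta)$, where
$$\Psi=\sum_{c\in B}w^t_c\,\xi_c\,g(\mu_c).$$
The function $g$ is $1$-Lipschitz. So by (3), changing one coordinate $\xi_d$ changes $\Psi$ by $\lesssim\min\{p_d,1/n\}+\sigma\bar q_d$. The Efron–Stein inequality bounds the variance by the sum of the squares of these changes:
$$\operatorname{Var}(\Psi\mid\mathcal B,w^t)\lesssim p(B)/n+\sigma^2\delta/k .$$

Let $a_t=\mathbb E[z_t\mid\mathcal B,w^t]$. Since $p$ depends only on $w^t$, we have $\mathbb E\,p(B)=\delta$. The law of total variance and (1) give
$$\mathbb E'(z_t-a_t)^2\lesssim\frac1{\sigma^2\delta n}+\frac1{\delta k}\lesssim\varepsilon^4. \tag{4}$$
Each $a_t$ is the same function of $(\mathcal B,w^t)$. Define $a_0$ by applying this function to $(\mathcal B,w^0)$.

**Step 3: bias of the scores.** Keep the conditioning of Step 2. For $c\in B$, hold the other coordinates fixed and write $\varphi(\xi_c)=g(\mu_c)$. Since $\mathbb E\xi_c=0$,
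$$\mathbb E[\xi_c\varphi(\xi_c)]=\mathbb E\Big[\xi_c^2\int_0^1\varphi'(u\xi_c)\,du\Big].$$
Since $\mathbb E\xi_c^2=1$, this is a weighted average of values of $\varphi'$. By (3),
$$\Big|\frac{\varphi'}\sigma-M_{cc}\Big|=\Big|\frac{g'(\mu_c)(M_{cc}-\bar q_c\mu_c)}{Z'}-M_{cc}\Big|\lesssim\bar q_c\big(\min\{1,np_c\}+\varepsilon\big).$$
Therefore
$$\Big|a_t-\frac1\delta\sum_{c\in B}w^t_cM_{cc}\Big|\lesssim\frac1{\delta k}\sum_{c\in B}\min\{1,np_c\}+\varepsilon .$$
Given $w^t$ alone, the sum on the right has mean and variance at most $\delta n$. By (1), the right side has $L^2$ norm $\lesssim\varepsilon$.

Now let $\eta_c=Q(f_t(X)=Y=c)\le b/k$, so that $M_{cc}=\eta_c/\bar Z$ for $c\in B$. Given $w^t$, the sum $\delta^{-1}\sum_{c\in B}w_c^t\eta_c$ has mean $\sum_cw^t_c\eta_c$ and variance $\lesssim1/(\delta k)$. On $\mathcal E$,
$$\Big|\sum_cw_c^t\eta_c-\bar Z\alpha_t\Big|=\Big|\sum_{c\in B}(w_c^t-1)\eta_c\Big|\le b\sigma q(B)\lesssim\varepsilon .$$
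Combining these bounds and using $\bar Z\ge1/2$ gives
$$\mathbb E'(a_t-\alpha_t)^2\lesssim\varepsilon^2. \tag{5}$$
This also holds for $t=0$, since $(\mathcal B,w^0)$ and $(\mathcal B,w^1)$ have the same law.

**Step 4: transfer to the deployed model.** Let $(X_i,Y_i)_{i\le r}$ be the labeled pilots, and let $e_c$ be the standard basis vectors of $\mathbb R^k$. Define unit vectors in $\mathbb R^{rk}$ by
$$\phi_t=r^{-1/2}(e_{f_t(X_i)})_{i\le r},\qquad v=r^{-1/2}(e_{Y_i})_{i\le r}.$$
Then $K_{st}=\langle\phi_s,\phi_t\rangle$, and $L_t=\langle\phi_t,v\rangle$ is the accuracy of $f_t$ on the pilots.

Every matrix $F$ satisfies
$$\|(I+FF^\top)^{-1}F\|_{\rm op}\le1/2. \tag{6}$$
Thus $\beta=(I+K)^{-1}\kappa$ has norm at most $1/2$. With $a=(a_t)_{t\ge1}$, inequality (4) gives
$$\mathbb E'|\beta^\top(z-a)|\lesssim\sqrt T\,\varepsilon^2\lesssim\varepsilon .$$

It remains to bound $D_0=a_0-\beta^\top a$. By (2), we may apply Lemma 2 conditionally on $\mathcal B$. It therefore suffices to bound $\mathbb E'D_0^2$ in the ideal experiment. There, given $\mathcal B$, the pilots come from $\bar Q$ and are independent of $w^0,\dots,w^T$.

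Define $D_t$ in the same way as $D_0$, but leaving out index $t$. In the ideal experiment, $D_0,\dots,D_T$ are exchangeable given $\mathcal B$. Let $K^+$, $a^+$ and $L^+$ be indexed by $0,\dots,T$. Block inversion gives
$$\big((I+K^+)^{-1}a^+\big)_0=\frac{D_0}{2-\kappa^\top(I+K)^{-1}\kappa},$$
and the denominator lies in $(0,2]$. The analogous identity holds at every index.

Apply (6) to the matrix with rows $\phi_0,\dots,\phi_T$. This gives $\|(I+K^+)^{-1}L^+\|\le1/2$, so
$$\sum_{t=0}^TD_t^2\le4\|(I+K^+)^{-1}a^+\|^2\le2+8\|a^+-L^+\|^2 .$$
In the ideal experiment, $\mathbb E'(L_t-\alpha_t)^2\le1/r\lesssim\varepsilon^2$. Exchangeability and (5) now yield $\mathbb E'D_0^2\lesssim1/T+\varepsilon^2\lesssim\varepsilon^2$.

Finally,
$$\beta^\top z-A=\beta^\top(z-a)-D_0+(a_0-\alpha_0)+(\alpha_0-A).$$
In the real experiment, each term has $\mathbb E'|\cdot|\lesssim\varepsilon$. Clipping cannot increase the error. ∎

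### B.3 Proof of Corollary 2

We may assume that $k$ is large. The estimator draws an independent $\Gamma\sim\mathrm{Gamma}(k,1)$, so that the variables $\Gamma\omega_c$ are i.i.d. standard exponentials. With probability at least $1-1/k$, all of them are at most $2\log k$. If this fails, it returns $1/2$.

Conditionally on that event, the variables are i.i.d. truncated exponentials. Dividing by their mean gives weights $w_c=1+\sigma\xi_c$ that fit the model, with $\sigma\in[1/2,1]$ and $b=O(\log k)$. Apply Theorem 2 to the balanced base distributions with the given class-conditionals, running the learner on $w/\sum_cw_c$. ∎

## C Proofs from Section 5

We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1) in the following form. There is an absolute constant $C$ such that, for $\xi\sim\rho^{\otimes k}$, every fixed matrix $W$ and every $u>0$,
$$\Pr\Big(|\xi^\top W\xi-\operatorname{tr}W|>Cb^2\big(\|W\|_F\sqrt u+\|W\|_{\rm op}u\big)\Big)\le2e^{-u}. \tag{7}$$

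**Proof of Theorem 3.** The hypothesis gives $\sigma\le k^{-1/5}\le\varepsilon\le1/(8b)$. Hence $r\le n\le N/2$ and $n\ge4$. With $H=1+r\log k$, we also have
$$\frac nk\le\varepsilon,\qquad\frac1{\sigma^2n}\le4\varepsilon^2,\qquad\frac Hn\lesssim\sigma^2\log k\lesssim1,\qquad\frac Hk\lesssim\varepsilon^2k^{-1/5}\log k\lesssim\varepsilon^2. \tag{8}$$

Write $Z=Z(w)$. Then $|Z-1|\le b\sigma\le1/8$, and $\chi^2(Q^w\|Q)\le4b^2\sigma^2\le8/r$. By Lemma 2, it suffices to prove $\mathbb E(\hat A-A)^2\lesssim\varepsilon^2$ when the pilots come from $Q$, independently of $\xi$. The other $n$ points still come from $Q^w$. We work in this ideal experiment from now on.

Let $\mathcal G$ consist of the labeled pilots and the predictions of $f_w$ on them. Given $\mathcal G$, the law of $\xi$ is exactly $\lambda$. Let $h=-\log\rho^{\otimes k}(\Omega)$. For fixed pilots there are at most $k^r$ possible sets $\Omega$, so $\Pr(h>r\log k+u)\le e^{-u}$. Therefore
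$$\mathbb E(1+h)^2\lesssim H^2. \tag{9}$$
In particular, $\lambda$ is almost surely well defined. By absolute continuity, this also holds in the real experiment.

**Step 1: the mixture has the right accuracy.** Let $\alpha=Q(f_w(X)=Y)$, so that $|A-\alpha|\lesssim\sigma$. Define
$$M_{dc}=\mathbb E_{\xi'\sim\lambda}\,Q\big(Y=d,\ f_{1+\sigma\xi'}(X)=c\big).$$
This nonnegative matrix has row sums $q_d$. Call its column sums $m_c$. We have $\operatorname{tr}M=\mathbb E[\alpha\mid\mathcal G]$.

The accuracy $L$ of $f_w$ on the pilots is determined by $\mathcal G$. Conditional expectation minimizes squared error, so
$$\mathbb E(\alpha-\operatorname{tr}M)^2\le\mathbb E(\alpha-L)^2\le1/r\lesssim\varepsilon^2 .$$
It remains to compare $\hat A$ with $\operatorname{tr}M$.

**Step 2: few directions are discarded.** Fix $\mathcal G$, and let $j$ be the rank of $\Pi$. Under $\rho^{\otimes k}$, Hoeffding's lemma gives $\mathbb Ee^{\langle u,\xi'\rangle}\le e^{b^2\|u\|^2/2}$ for all $u$. Average this over $u=\Pi G/(\sqrt2\,b)$, with $G$ a standard Gaussian vector, to obtain
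$$\mathbb E\exp\big(\|\Pi\xi'\|^2/(4b^2)\big)\le2^{j/2}.$$
Passing to $\lambda$ multiplies this bound by at most $e^h$. By Jensen's inequality, $J=\operatorname{tr}(\Pi\Sigma)/(4b^2)$ satisfies $J\le h+j/2$. The definition of $\Pi$ gives $J\ge j$. Thus $j\le J\le2h$, that is,
$$\operatorname{rank}\Pi\le2h,\qquad\mathbb E\big[\|\Pi\xi\|^2\mid\mathcal G\big]\le8b^2h. \tag{10}$$

**Step 3: sampling error.** Given $\mathcal G$ and $\xi$, the $n$ predictions are i.i.d. with law $\mu=(m+\sigma M^\top\xi)/Z$. By Lemma 1, $\hat A$ has conditional mean
$$\bar A=\frac1\sigma\sum_c\zeta_c\,g(\mu_c).$$
Since $\zeta_c^2\le2b^2+2(\Pi\xi)_c^2$, its conditional variance is $\lesssim(n+\|\Pi\xi\|^2)/(\sigma n)^2$. By (8)–(10), $\mathbb E(\hat A-\bar A)^2\lesssim\varepsilon^2$.

**Step 4: expansion.** Let $\tilde M=M-qm^\top$. Then $\mu-m=\sigma\tilde M^\top\xi/Z$, and
$$|\mu_c-m_c|\le2b\sigma m_c/Z\le m_c/2 .$$
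Between $m_c$ and $\mu_c$ we therefore have $|g''|\le ne^{-nm_c/4}$. Apply $g$ coordinatewise, and let $\Theta=\operatorname{diag}(g'(m_c))$. Taylor's theorem gives $g(\mu)=g(m)+\Theta(\mu-m)+\Delta$, with
$$|\Delta_c|\lesssim\sigma^2nm_c^2e^{-nm_c/4}\lesssim\sigma^2\min\{m_c,1/n\}.$$
Hence $\|\Delta\|_1\lesssim\sigma^2$ and $\|\Delta\|\lesssim\sigma^2/\sqrt n$. Setting $W=\tilde M\Theta(I-\Pi)$, we obtain
$$\bar A=\frac{\langle\zeta,g(m)\rangle}\sigma+\frac{\xi^\top W\xi}Z+\frac{\langle\zeta,\Delta\rangle}\sigma. \tag{11}$$

The matrix $(I-\Pi)\Sigma(I-\Pi)$ has operator norm at most $4b^2$. Given $\mathcal G$, the first term of (11) thus has second moment at most
$$4b^2\|g(m)\|^2/\sigma^2\le4b^2/(\sigma^2n)\lesssim\varepsilon^2 .$$
The third term has absolute value at most
$$\big(b\|\Delta\|_1+\|\Pi\xi\|\,\|\Delta\|\big)/\sigma\lesssim\sigma\big(1+\|\Pi\xi\|/\sqrt n\big).$$
By (8)–(10), its $L^2$ norm is $\lesssim\sigma\le\varepsilon$.

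**Step 5: the quadratic term.** We have $\|W\|_F\le\|\tilde M\|_F\le2\|q\|\lesssim k^{-1/2}$. The absolute row sums of $\tilde M\Theta$ are at most $2b/k$. Its absolute column sums are at most $2m_c(1-m_c)^{n-1}\le2/n$. The squared operator norm is at most the product of these two bounds, so $\|W\|_{\rm op}^2\lesssim1/(kn)$.

Given $\mathcal G$, the matrix $W$ is fixed, and (7) holds under $\lambda$ with right side $2e^{h-u}$. Integrating this tail gives
$$\mathbb E\big[(\xi^\top W\xi-\operatorname{tr}W)^2\mid\mathcal G\big]\lesssim\frac{1+h}k+\frac{(1+h)^2}{kn}.$$
By (8) and (9), the expectation of the right side is $\lesssim\varepsilon^2$.

Finally, by (10),
$$|\operatorname{tr}W-\operatorname{tr}M|\le\|\tilde M\|_F\sqrt{\operatorname{rank}\Pi}+\sum_cM_{cc}\,nm_c+\sum_cq_cm_c\lesssim\sqrt{\frac hk}+\frac nk,$$
which has $L^2$ norm $\lesssim\varepsilon$. Since $|1/Z-1|\lesssim\sigma$ and $0\le\operatorname{tr}M\le1$, the middle term of (11) differs from $\operatorname{tr}M$ by $\lesssim\varepsilon$ in $L^2$.

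Together with Steps 1, 3 and 4, this gives $\mathbb E(\hat A-A)^2\lesssim\varepsilon^2$ in the ideal experiment, as required. ∎
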